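# Necessary and Sufficient Conditions for Causally Aligned Curriculum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum learning relies on decision rules acquired in simplified source tasks remaining optimal in the target task. Li, Zhang and Bareinboim (2024) proposed a d-separation test as a sufficient condition for this alignment. We show that the test rejects harmless edits and that, in insoluble tasks, it can accept harmful ones. We replace it with a polynomial-time criterion that is sufficient in every causal diagram. The criterion is also necessary in every soluble diagram, and in a class of insoluble diagrams that includes memoryless control of partially observed environments. When it fails there, editing one mechanism can change the unique optimal action at a state that both tasks reach. If policies may be subject to statewise constraints, a simpler form of the criterion is necessary and sufficient in all diagrams. Finally, we show that the accepted source tasks can be learned in any order.

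## 1 Introduction

A pilot learns to land in a simulator, and the exercise pays off because what is right in the simulator is also right in the air. Curriculum reinforcement learning rests on the same expectation. A designer simplifies a hard target task by editing some of its mechanisms, trains the agent in the resulting source tasks, and carries the learned rules back (Narvekar et al., 2020).

Hidden variables can defeat this plan (Jiang et al., 2022). Take the Sokoban game of Li, Zhang and Bareinboim (2024), henceforth LZB, where the color of a box reveals whether delivering it will be rewarded. A source task that fixes the color destroys the signal and teaches the agent never to deliver. The main theorem of LZB states that a d-separation test on the causal diagram excludes such edits. It is offered as a sufficient condition only.

Two observations motivate a sharper theory. (1) The test rejects edits to variables that a later action observes but never needs, such as the background of an image. (2) The test examines one action at a time, so it misses edits that reach an action through another with which it must coordinate.

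This paper asks exactly which edits a causal diagram can certify. We make three contributions.

1. We give a polynomial-time criterion that guarantees alignment in every diagram, including when optimal policies are tied (Theorem 1).
2. We prove the converse for all soluble diagrams and a class of insoluble ones (Theorem 2). For statewise constrained policies we characterize alignment in all diagrams (Theorem 3).
3. We give a curriculum learner whose guarantee needs neither solubility nor nested action sets (Theorem 4). The curriculum theorem of LZB assumes both.

Appendix B discusses related work, and Appendix C describes the case that we do not settle.

### 1.1 Preliminaries

Bold capitals denote sets of variables. All domains are finite and nonempty. A *diagram* $\mathcal G$ is a directed acyclic graph whose nodes are *actions* $\mathbf X$ and *chance variables*. The chance variables include the reward signals $\mathbf Y$.

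The parents $\mathbf S_X$ of an action $X$ are its *inputs*, a value of $\mathbf S_X$ is a *state*, and an edge into an action is a *link*. A chance variable is *hidden* if it is an input of no action. Thus $\mathcal G$ is the intervened diagram of LZB, with unobserved confounders drawn as hidden nodes.

The family $\mathrm{Fa}(V)$ consists of $V$ and its parents, and $\mathrm{An}(V)$ consists of $V$ and its ancestors. Both extend to sets by taking unions. We write $\mathbf Y_X$ for the reward signals that descend from $X$.

A *model* gives each chance variable a kernel, that is, a conditional distribution given its parents. A *policy* $\pi$ gives each action a kernel $\pi_X(\cdot\mid s)$, called its rule. The product of all kernels is the joint law. A state is *reachable* if it has positive probability. Changing rules only at unreachable states leaves the joint law unchanged.

## 2 Challenges of Testing Alignment

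**Definition 1 (Target and Source Tasks).** A target task consists of a model on $\mathcal G$ and real functions $r_Y$, $Y\in\mathbf Y$. A policy is optimal if it maximizes
$$J(\pi)=\sum_{Y\in\mathbf Y}\mathbb E[r_Y(Y);\pi].$$
A source task with edits $\Delta$, a set of chance variables, differs from the target only in the kernels of $\Delta$.

LZB compare the optimal rules of the two tasks at states that both reach. Optimal policies need not be unique, so we use a strong notion of success and a strong notion of failure.

**Definition 2 (Alignment and Conflict).** A source task is *aligned* on $\mathbf A\subseteq\mathbf X$ if, for every optimal source policy $\pi'$, some optimal target policy $\pi$ satisfies
$$\pi_X(\cdot\mid s)=\pi'_X(\cdot\mid s)$$
for all $X\in\mathbf A$ and all states $s$ reachable in the source under $\pi'$.

The tasks *conflict* at $X$ if there are a state $s$ and distributions $\mu\ne\mu'$ such that every optimal target policy reaches $s$ and uses $\mu$ there, while every optimal source policy reaches $s$ and uses $\mu'$.

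Alignment says that whichever optimum the learner finds, its rules on $\mathbf A$ can be kept. A conflict cannot be repaired by breaking ties differently.

**Definition 3 (Relevance).** Add a new parent $\tau_V$ to a node $V$. Then $V$ is *relevant* to an action $X$, written $V\in\mathrm{Rel}(X)$, if $\tau_V$ is d-connected to $\mathbf Y_X$ given $\mathrm{Fa}(X)$. The *relevance graph* has the actions as nodes and an edge from $D$ to $X$ when $D\in\mathrm{Rel}(X)$. The diagram is *soluble* if this graph is acyclic.

These notions come from Koller and Milch (2003) and Lauritzen and Nilsson (2001). Every task that is soluble in the sense of LZB is soluble here. In this notation, Theorem 1 of LZB asserts that the optimal rules on $\mathbf A$ are invariant whenever
$$\Delta\cap\mathrm{Rel}(X)=\emptyset\quad\text{for all }X\in\mathbf A. \tag{1}$$
This test can err in either direction.

**Example 1 (A Harmless Edit Is Rejected).** For $t=1,\dots,d$, action $X_t$ observes a location $L_t$ and a wallpaper $W_t$. The parents of $Y_t$ and of $L_{t+1}$ are $L_t,X_t$. The parents of $W_{t+1}$ are $W_t,X_t$. The diagram is soluble, and the wallpaper has no bearing on optimal play. Yet for $t\ge2$ the path $\tau_{W_t}\to W_t\to X_t\to Y_t$ is open given $\mathrm{Fa}(X_1)$. With $\mathbf A=\mathbf X$, test (1) forbids editing any of $W_2,\dots,W_d$. ∎

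**Example 2 (A Harmful Edit Is Accepted).** Two binary actions have no inputs. The reward is $Y_1+Y_2$, where $Y_1=\mathbb 1[X_1=X_2]$, $Y_2=\mathbb 1[X_2=W]$, and $W$ is a hidden bit. The only path from $\tau_W$ to $Y_1$ is blocked at the collider $Y_2$. So $\Delta=\{W\}$ passes (1) for $\mathbf A=\{X_1\}$.

Let $P(W=1)$ be $3/4$ in the target and $1/4$ in the source. The unique optima are $(1,1)$ and $(0,0)$, so the tasks conflict at $X_1$. Keeping the source rule lowers the best target reward from $7/4$ to $5/4$. ∎

Hence Theorem 1 of LZB does not hold as stated for insoluble tasks. Its proof adds edges from mutually relevant actions to each other's rewards, and this step need not preserve (1).

### 2.1 Characterizing Aligned Source Tasks

The first example calls for discarding useless inputs. A link $Z\to X$ is *non-requisite* if $Z$ is d-separated from $\mathbf Y_X$ given $\mathrm{Fa}(X)\setminus\{Z\}$, and *requisite* otherwise. Deleting non-requisite links until none remain gives the *pruned diagram* $\mathcal G^*$. This is the minimal reduction of Lauritzen and Nilsson (2001), and it does not depend on the order of deletion.

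The second example calls for following relevance through other actions. Let $\mathrm{Rel}^+(\mathbf A)$ be the smallest set that contains $\mathrm{Rel}(X)$ for every action $X$ in $\mathbf A$ or in the set itself.

**Definition 4 (Safe Edits).** The set $\Delta$ is *safe* for $\mathbf A$ if $\Delta\cap\mathrm{Rel}^+(\mathbf A)=\emptyset$ in $\mathcal G^*$.

All wallpapers in Example 1 are safe, because their links are pruned from last to first. The bit $W$ in Example 2 is unsafe, because $X_2\in\mathrm{Rel}(X_1)$ and $W\in\mathrm{Rel}(X_2)$.

**Theorem 1 (Sufficiency).** *In any diagram, if $\Delta$ is safe for $\mathbf A$, then every source task with edits $\Delta$ is aligned on $\mathbf A$.*

The converse needs an assumption only on the actions that lie on relevance cycles.

**Definition 5 (Monitored Action).** A *private input* of $X$ is a chance variable that is an input of $X$ and of no other action. The action $X$ is *monitored* if it has a private input and a child $Y\in\mathbf Y$ such that each input of $X$ either is a parent of $Y$, or is a chance variable sharing a hidden parent with $Y$.

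For instance, consider memoryless control of a partially observed process. It has hidden states $H_t$, edges $H_t\to O_t\to X_t$, and edges from $H_t,X_t$ into $Y_t$ and $H_{t+1}$. With two or more steps this diagram is insoluble. No link is pruned, and every action is monitored.

**Theorem 2 (Necessity).** *Suppose that, in $\mathcal G^*$, every action on a relevance cycle is monitored. If $\Delta$ is not safe for $\mathbf A$, then some target and source tasks on $\mathcal G$ differ in the kernel of a single variable of $\Delta$ and conflict at an action of $\mathbf A$. The two conflicting distributions are point masses.*

The main difficulty is that the other actions are optimized too. They may ignore a signal, undo the edit, or use their outputs to communicate. The proof builds rewards under which none of these strategies pays.

**Corollary 1.** *For a soluble diagram, the following are equivalent.*

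1. *For every target task, every source task with edits $\Delta$ is aligned on $\mathbf A$.*
2. *No such pair of tasks conflicts at an action of $\mathbf A$.*
3. *Condition (1) holds in $\mathcal G^*$.*

*Condition (1) in $\mathcal G$ implies these statements, and the converse implication fails in general.*

Policies are often restricted by action masks or by lower bounds on exploration. *Statewise constraints* require each $\pi_X(\cdot\mid s)$ to lie in a given nonempty compact set, the same in both tasks. Optimality then refers to the policies that obey the constraints. In this setting no assumption on the diagram is needed.

**Theorem 3 (Constrained Policies).** *Let $\mathcal G$ be any diagram, and compute $\mathrm{Rel}^+(\mathbf A)$ in $\mathcal G$ without pruning. If this set is disjoint from $\Delta$, then every source task with edits $\Delta$ is aligned on $\mathbf A$, under all statewise constraints. Otherwise, for some statewise constraints, two tasks that differ at a single variable of $\Delta$ conflict at an action of $\mathbf A$.*

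The largest safe set can be computed directly.

> **Algorithm 1: FindSafeEdits**$(\mathcal G,\mathbf A)$
>
> 1. While some link is non-requisite, delete it.
> 2. Compute $\mathrm{Rel}(X)$ for all actions, and then $\mathrm{Rel}^+(\mathbf A)$ by graph search.
> 3. Return all chance variables outside $\mathrm{Rel}^+(\mathbf A)$.

Suppose $\mathcal G$ has $n$ nodes, $m\ge1$ edges and $d$ actions. One Bayes-ball pass finds $\mathrm{Rel}(X)$ and the requisite inputs of $X$ in time $O(n+m)$ (Shachter, 1998). There are at most $m$ deletions, so the total time is $O(dm(n+m))$. Under the hypothesis of Theorem 2, no valid criterion based on the diagram alone can admit any further variable.

## 3 Curriculum Learning in Arbitrary Order

LZB observe that a later source task can overwrite rules learned earlier. Protecting the earlier rules is not enough to prevent failure.

**Example 3 (Incompatible Conventions).** Binary actions $X_1,X_2$ observe independent fair bits $W_1,W_2$, respectively. The reward is $\mathbb 1[X_1=X_2]$. One source task fixes both bits to $0$, and the agent learns to play $(0,0)$. Another fixes both to $1$, and it learns $(1,1)$. Both tasks are aligned and nothing is overwritten. Still, the combined policy $X_i=W_i$ earns only $1/2$ in the target. ∎

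### 3.1 Designing the Learner

The failure comes from rules that depend on non-requisite inputs. The following learner therefore uses only the inputs that survive in $\mathcal G^*$.

> **Algorithm 2: LearnCurriculum**
>
> Input: source tasks $1,\dots,N$, with edits $\Delta_j$ and action sets $\mathbf A_j$.
>
> Start with an empty table. For $j=1,\dots,N$:
>
> 1. Let $\mathbf K_j=\mathbf A_j\cup(\mathbf X\cap\mathrm{Rel}^+(\mathbf A_j))$, computed in $\mathcal G^*$.
> 2. Choose any policy $\pi^{(j)}$ on $\mathcal G^*$ that is optimal in source $j$ and agrees with the table on $\mathbf K_j$.
> 3. Record $\pi^{(j)}_X(\cdot\mid s)$ for every $X\in\mathbf K_j$ and every $s$ reachable in source $j$ under $\pi^{(j)}$.

**Theorem 4 (Aligned Curriculum).** *In any diagram, suppose that each $\Delta_j$ is safe for $\mathbf A_j$. Then step 2 is always possible, and after every stage the table extends to an optimal target policy. In particular, a policy that agrees with the table and reaches only recorded states in the target is optimal there.*

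The sets $\mathbf A_j$ and their order are arbitrary. The designer may therefore order the tasks by difficulty alone.

## 4 Conclusion

An edit preserves optimal rules if it avoids the relevance closure of the pruned diagram. This condition is exact for soluble tasks and for tasks whose cyclically relevant actions are monitored. Its unpruned form is exact for constrained policies in every diagram. The rules that it certifies can be accumulated across a curriculum in any order.

## Reproducibility Statement

The paper reports no experiments. Appendix A proves all the results.

## A Proofs of the Theorems

### A.1 Graphical Lemmas

We use two standard descriptions of d-separation for disjoint sets $\mathbf I,\mathbf J,\mathbf K$.

- The set $\mathbf K$ d-separates $\mathbf I$ from $\mathbf J$ if and only if it separates them in the moral graph of $\mathrm{An}(\mathbf I\cup\mathbf J\cup\mathbf K)$ (Lauritzen et al., 1990). This undirected graph makes the family of each of its nodes a clique.
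- The sets $\mathbf I,\mathbf J$ are d-connected given $\mathbf K$ if and only if some walk between them has all colliders in $\mathbf K$ and all other positions outside $\mathbf K$ (Shachter, 1998). A walk may repeat nodes and edges.

If $\mathbf Y_X=\emptyset$, then $\mathrm{Rel}(X)=\emptyset$ and no link into $X$ is requisite. Otherwise, delete $\mathrm{Fa}(X)$ from the moral graph of $\mathrm{An}(\mathbf Y_X)$. Let $\mathbf C_X$ be the union of the remaining components that meet $\mathbf Y_X$.

**Lemma 1.** *Let $\mathbf Y_X\neq\emptyset$.*

*(a) We have $V\in\mathrm{Rel}(X)$ if and only if $V\in\mathrm{An}(\mathbf Y_X)$ and $\mathrm{Fa}(V)$ meets $\mathbf C_X$. In that case $\mathrm{Fa}(V)\subseteq\mathbf C_X\cup\mathrm{Fa}(X)$. Moreover, $\mathbf C_X\subseteq\mathrm{Rel}(X)$, $X\notin\mathrm{Rel}(X)$, and $\mathrm{An}(\mathbf Y_X)\setminus\mathbf C_X\subseteq\mathrm{An}(X)$.*

*(b) A link $Z\to X$ is requisite if and only if $Z\in\mathrm{Fa}(\mathrm{Rel}(X))$.*

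*(c) Where it is defined, the conditional law of $\mathbf Y_X$ given $\mathrm{Fa}(X)$ is determined by the kernels of $\mathrm{Rel}(X)$ and the values of $X$ and its requisite inputs.*

*(d) If an action $D$ lies in $\mathrm{Rel}(X)$ and $X\notin\mathrm{Rel}(D)$, then $D$ is a proper descendant of $X$, $\{D\}\cup\mathbf C_D\subseteq\mathbf C_X$, and $\mathrm{Rel}(D)\subseteq\mathrm{Rel}(X)$.*

*(e) Deleting a non-requisite link of the diagram does not enlarge $\mathrm{Rel}(X)$.*

*Proof.* (a) The moral neighbors of $\tau_V$ are $\mathrm{Fa}(V)$ if $V\in\mathrm{An}(\mathbf Y_X)$, and there are none otherwise. Since families are cliques, all claims but the last follow. For the last, a directed path to $\mathbf Y_X$ either meets $\mathrm{Fa}(X)$ or lies in $\mathbf C_X$.

(b) The link is requisite exactly when $Z$ has a moral neighbor in $\mathbf C_X$. Now apply (a).

(c) Consider the product of the kernels of $\mathrm{An}(\mathbf Y_X)$. Only those of $\mathrm{Rel}(X)$ involve variables of $\mathbf C_X$. By (a) and (b), their other arguments are $X$ and its requisite inputs. Normalizing their product gives the conditional law of $\mathbf C_X\supseteq\mathbf Y_X$.

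(d) The two actions have a common reward descendant, so $X\in\mathrm{An}(\mathbf Y_D)$. By (a), $\mathrm{Fa}(X)$ misses $\mathbf C_D$ and $X\in\mathrm{An}(D)$. Thus $\mathbf Y_D\subseteq\mathbf Y_X$, and the moral paths within $\mathbf C_D$ avoid $\mathrm{Fa}(X)$. This gives $\mathbf C_D\subseteq\mathbf C_X$. The other claims follow from (a).

(e) Deleting $Z\to D$ can only shrink ancestor sets, reward sets and families. If $X\ne D$, the removed set $\mathrm{Fa}(X)$ is unchanged. If $X=D$, it loses $Z$, which has no neighbor in $\mathbf C_X$. In both cases $\mathbf C_X$ cannot grow. ∎

By (b) and (e), any two available deletions can be made in either order. This is why $\mathcal G^*$ is well defined.

**Lemma 2.** *Let $Z\to D$ be non-requisite, let policies be unconstrained, and write the states of $D$ as $(s,z)$.*

*(a) For every optimal $\pi$ there is an optimal $\bar\pi$ that differs from it only at $D$, does not use the link, and satisfies $\operatorname{supp}\pi_D(\cdot\mid s,z)\subseteq\operatorname{supp}\bar\pi_D(\cdot\mid s)$ at every reachable $(s,z)$. In particular, every configuration possible under $\pi$ is possible under $\bar\pi$.*

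*(b) An optimal $\bar\pi$ that does not use the link stays optimal if its distribution at each $(s,z)$ is replaced by one supported in $\operatorname{supp}\bar\pi_D(\cdot\mid s)$.*

*Proof.* Fix the other rules. By Lemma 1(c),
$$J=J_0+\sum_{s,z}P(s,z)\sum_x\pi_D(x\mid s,z)\,Q(s,x),$$
where $J_0$, $P$ and $Q$ do not depend on $\pi_D$. So a rule maximizes $J$ if and only if it is supported on $\arg\max_xQ(s,x)$ at every reachable $(s,z)$. This proves (b). For (a), take the uniform distribution on that set. ∎

A *block* is a strongly connected component of the relevance graph. The next lemma shows that irrelevant mechanisms affect a block only through inputs that all its actions share.

**Lemma 3.** *For every block $\mathbf B$ there is a set $\mathbf Z\subseteq\bigcap_{X\in\mathbf B}\mathbf S_X$, determined by the diagram, such that*
$$J(\pi)=J_0+\sum_{\mathbf z}w(\mathbf z)\,q_{\mathbf B}(\mathbf z,\pi_{\mathbf B}^{\mathbf z}). \tag{2}$$
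*Here $\pi_{\mathbf B}^{\mathbf z}$ collects the rules of $\mathbf B$ at states extending $\mathbf z$. The terms $J_0$ and $w\ge0$ do not depend on the rules of $\mathbf B$, and $w(\mathbf z)>0$ whenever $P(\mathbf z)>0$. The function $q_{\mathbf B}$ is determined by the reward functions and the kernels of $\bigcup_{X\in\mathbf B}\mathrm{Rel}(X)\setminus\mathbf B$.*

*Proof.* Let $\mathbf Y_{\mathbf B}=\bigcup_{X\in\mathbf B}\mathbf Y_X$. If this is empty, take $\mathbf Z=\emptyset$, $w=1$ and $q_{\mathbf B}=0$. Otherwise every action in $\mathbf B$ has a reward descendant. Put
$$\mathbf R=\mathbf B\cup\bigcup_{X\in\mathbf B}\mathrm{Rel}(X),\qquad \mathbf E=\mathrm{An}(\mathbf Y_{\mathbf B})\setminus\mathbf R,\qquad \mathbf Z=\mathrm{Fa}(\mathbf R)\cap\mathrm{Fa}(\mathbf E).$$

First, every $V\in\mathbf E$ is a proper ancestor of every action in $\mathbf B$. Indeed, for $X\in\mathbf B$, Lemma 1(a) shows that $V\in\mathrm{An}(\mathbf Y_X)$ implies $V\in\mathrm{An}(X)$. The premise holds for some $X$. Actions adjacent in the relevance graph share a reward descendant, so the premise passes to the neighbors of $X$, and hence to all of $\mathbf B$.

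Next, let $Z\in\mathbf Z$. It lies in the family of some $V\in\mathbf E$. By the first claim and Lemma 1(a), $Z\notin\mathbf C_X$ and $Z\ne X$ for all $X\in\mathbf B$. Since also $Z\in\mathrm{Fa}(\mathbf R)$, Lemma 1(a) gives $Z\in\mathrm{Fa}(X)$ for some $X\in\mathbf B$. If $X\in\mathrm{Rel}(X')$ with $X'\in\mathbf B$, then $\mathrm{Fa}(X)\subseteq\mathbf C_{X'}\cup\mathrm{Fa}(X')$, so $Z\in\mathrm{Fa}(X')$. By strong connectivity, $Z$ is an input of every action in $\mathbf B$.

Define $w(\mathbf z)$ by summing the product of the kernels of $\mathbf E$ over $\mathrm{Fa}(\mathbf E)\setminus\mathbf Z$. Define $q_{\mathbf B}$ by summing the product of the kernels of $\mathbf R$, times $\sum_{Y\in\mathbf Y_{\mathbf B}}r_Y$, over $\mathrm{Fa}(\mathbf R)\setminus\mathbf Z$. The two products share only the variables $\mathbf Z$. This gives (2), with $J_0$ the expectation of the remaining rewards. It also shows that $w(\mathbf z)$ is a factor of $P(\mathbf z)$. ∎

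### A.2 Sufficiency

**Lemma 4.** *Run Algorithm 2 with an arbitrary diagram in place of $\mathcal G^*$ and with any statewise constraints. Suppose that $\Delta_j\cap\mathrm{Rel}^+(\mathbf A_j)=\emptyset$ in this diagram for all $j$. Then step 2 is always possible, and the table always extends to an optimal target policy.*

*Proof.* Suppose that $j\ge0$ stages are complete. Order the blocks topologically, so that actions relevant to a block lie in it or before it. Each $\mathbf K_t$ is a union of blocks and contains all actions relevant to its members.

We build a policy $\rho$ block by block. At block $\mathbf B$, compute $q_{\mathbf B}$ from the target kernels and the rules of $\rho$ already defined. For each $\mathbf z$ we choose $\rho_{\mathbf B}^{\mathbf z}$ so that it agrees with the table and maximizes $q_{\mathbf B}(\mathbf z,\cdot)$.

Say that stage $t\le j$ *visits* $\mathbf z$ if $\mathbf B\subseteq\mathbf K_t$ and $\mathbf z$ has positive probability at that stage. Table entries of $\mathbf B$ at states extending $\mathbf z$ are written only during visits. If there is no visit, take any maximizer. Otherwise, let $t$ be the last visit and copy $\rho_{\mathbf B}^{\mathbf z}$ from $\pi^{(t)}$. This agrees with all those entries.

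To see that the copy is a maximizer, modify $\pi^{(t)}$ by using $\rho$ on the earlier blocks of $\mathbf K_t$. All states of those blocks reachable at stage $t$ are in the table. So the law is unchanged, and the policy remains optimal in source $t$. No kernel relevant to $\mathbf B$ is edited in that source, so its function $q_{\mathbf B}$ is now the one above. In (2) we have $w(\mathbf z)>0$, and the rules for different $\mathbf z$ can be varied independently. The copy therefore maximizes $q_{\mathbf B}(\mathbf z,\cdot)$.

Now start from any target policy and replace its blocks by those of $\rho$, in order. By (2), no replacement lowers $J$. Thus $\rho$ is optimal in the target. Likewise, start from an optimal policy of source $j+1$ and replace the blocks in $\mathbf K_{j+1}$, in order. Their relevant kernels are unedited, so the result is still optimal. It is a valid choice for step 2. ∎

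**Proof of Theorem 4.** Apply Lemma 4 to $\mathcal G^*$. By Lemma 2(a), policies optimal on $\mathcal G^*$ are also optimal on $\mathcal G$. A policy that agrees with the table and reaches only recorded states has the same law as the optimal extension. ∎

**Proof of Theorem 1.** Lemma 4 with one stage gives alignment for policies on $\mathcal G^*$. It remains to show that alignment survives restoring one non-requisite link $Z\to D$.

Let $\pi'$ be optimal in the source with the link present, and take $\bar\pi'$ from Lemma 2(a). Alignment without the link gives an optimal target policy $\bar\pi$. It agrees with $\bar\pi'$ on $\mathbf A$ at all states reachable under $\bar\pi'$, which include those reachable under $\pi'$. If $D\notin\mathbf A$, we are done.

Otherwise, replace the rule of $\bar\pi$ at $D$ by $\pi'_D(\cdot\mid s,z)$ at each state reachable in the source under $\pi'$. At those states,
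$$\operatorname{supp}\pi'_D(\cdot\mid s,z)\subseteq\operatorname{supp}\bar\pi'_D(\cdot\mid s)=\operatorname{supp}\bar\pi_D(\cdot\mid s).$$
By Lemma 2(b), the result is optimal in the target. ∎

### A.3 Necessity

A *mask* assigns a nonempty set of permitted values to each state of an action. We first build a counterexample in which some actions are masked, and afterwards remove the masks.

**Proposition 1.** *Designate some actions as masked, including all actions on relevance cycles. Suppose that each masked action has a private input and that all links into unmasked actions are requisite. Let $W\in\mathrm{Rel}^+(\{D_0\})$ be a chance variable. Then there are tasks $\mathcal T^0,\mathcal T^1$ differing only in the kernel of $W$, common masks, and deterministic policies $\pi^0,\pi^1$ such that:*

*(i) among policies obeying the masks, the optimal ones in $\mathcal T^e$ are those that agree with $\pi^e$ almost surely;*

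*(ii) some configuration of the non-descendants of $D_0$ is possible under both $(\mathcal T^0,\pi^0)$ and $(\mathcal T^1,\pi^1)$, and the two policies choose different values of $D_0$ there.*

*Proof.* We pass the bit $e$ from $W$ to $D_0$ along a chain of actions, each of which is rewarded for imitating the next.

**Step 1: the chain.** Take a shortest sequence of actions $D_0,\dots,D_k$ with $D_{i+1}\in\mathrm{Rel}(D_i)$ for $0\le i\le k$, where $D_{k+1}=W$. For $i<k$ we also have $D_i\in\mathrm{Rel}(D_{i+1})$, since otherwise Lemma 1(d) would let us skip $D_{i+1}$. So the chain lies in one block. If $k\ge1$, all its actions are masked.

In $\mathcal T^e$, the node $W$ draws a bit $\gamma_{k+1}$ that equals $e$ with probability $3/4$. This is the only difference between the tasks. All random draws in the construction are independent.

Each $D_i$ produces two bits $(\beta_i,\gamma_i)$. If $k\ge1$, a private input of $D_i$ draws and stores the following *lottery*, where $\delta_i\in(0,1/4]$ is fixed in Step 6.

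| Outcome | $00$ | $11$ | $01$ | $10$ | open |
|---|---|---|---|---|---|
| Probability | $\frac14-\frac{\delta_i}2$ | $\frac14-\frac{\delta_i}2$ | $\frac14$ | $\frac14$ | $\delta_i$ |

In the first four cases, $(\beta_i,\gamma_i)$ is the outcome. In an open state, $D_i$ *chooses* a bit $c$, and $\beta_i=\gamma_i=c$. If it always chooses $e$, then
$$P(\gamma_i=e\mid\beta_i=b)>\tfrac12\qquad(b=0,1). \tag{3}$$
If $k=0$, there is no lottery and every state of $D_0$ counts as open.

**Step 2: walks.** For an action $X$ and $V\in\mathrm{Rel}(X)$, there is a walk
$$\tau_V\to V\dashrightarrow O_1\dashleftarrow F_1\dashrightarrow O_2\dashleftarrow\cdots\dashrightarrow O_m\dashleftarrow F_m\dashrightarrow Y\in\mathbf Y_X. \tag{4}$$
Dashed arrows denote directed paths, the first of which may have length zero. If $m=0$, the walk is $\tau_V\to V\dashrightarrow Y$.

The colliders $O_j$ lie in $\mathrm{Fa}(X)$, and the other positions do not. Skipping the colliders gives a walk in the moral graph, so all non-collider positions after $\tau_V$ lie in $\mathbf C_X$. Each $O_j$ has a parent in $\mathbf C_X$. Hence it lies in $\mathrm{Rel}(X)$, differs from $X$, and is an input of $X$. Fix also a directed *control path* from $X$ to $Y$. Its nodes after $X$ lie in $\mathbf C_X$.

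An unmasked action in $\mathrm{Rel}(X)$ is on no cycle, so Lemma 1(d) makes it a proper descendant of $X$. It cannot be an $O_j$ or an $F_j$, since these are ancestors of $X$. If some $F_j$ is a masked action with private input $N$, replace that position by $F_j\leftarrow N\to F_j$. We may thus assume that every $F_j$ is a chance variable.

**Step 3: gadgets.** The value of each node is a tuple of *registers*. A node without registers has a single value. Each register has a prescribed value. To *send* a bit along a directed path is to give each node on it a new register, prescribed to copy the bit from its predecessor. Arithmetic on bits is modulo 2.

A *gadget for $X$* uses a walk (4) and a control path. Each $F_j$ draws a uniform *seed* $u_j$ and sends it in both directions. The colliders do not store the incoming bits. Each stores only the combination $o_j$ specified below. The gadget ends in a test on registers of $Y$. There are two kinds.

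*Layers.* For $0\le i\le k$, layer $i$ has $X=D_i$ and $V=D_{i+1}$. Its seeds are bits. The node $V$ sends $u_0=\gamma_{i+1}$ along the first path, and $o_j=u_{j-1}+u_j$. The action $D_i$ stores the answer
$$a=o_1+\dots+o_m+\beta_i$$
and sends it along the control path. The test is $a=u_m$. When prescriptions are followed, it passes exactly when $\beta_i=\gamma_{i+1}$.

*Audits.* Whenever an unmasked action $X$ receives a register $\hat z$ prescribed to copy a bit $z$ from an input $Z$, we add an audit for $X$. By Lemma 1(b), some $V\in\mathrm{Rel}(X)$ has $Z\in\mathrm{Fa}(V)$. This node reads $z$ and sends it along the first path. The action $X$ sends $\hat z$ along the control path.

If $m=0$, the test is $\hat z=z$. If $m\ge1$, each seed is a pair of bits $(u_j[0],u_j[1])$, sent bit by bit. Put $o_1=u_1[z]$, and $o_j=u_{j-1}+u_j$ for $j\ge2$. The action also stores and sends an answer, prescribed to be
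$$a=o_1+\sum_{j\ge2}o_j[z],$$
which equals $u_m[z]$. The test is $a=u_m[\hat z]$. Call $h=u_m[1-z]$ the *secret*. For fixed $z$,
$$(u_1,\dots,u_m)\mapsto(o_1,\dots,o_m,h)\quad\text{is a bijection}. \tag{5}$$
Indeed, both sides have $2m$ bits, and the right side determines $u_m$ and then every $u_j$.

An audit can create copy registers in other unmasked actions, and these receive audits in turn. Call all audits arising recursively from a gadget its *offspring*. By Step 2, each round of this recursion moves to a proper descendant, so it terminates.

Chance variables follow their prescriptions. The masks force masked actions to follow theirs, leaving only the choices of the chain. Unmasked actions may fill their registers freely. If $k=0$, the only register of $D_0$ is its answer, and its two values correspond to the two choices.

Let $r_Y$ be the total weight of the tests passed at $Y$. Layer $i$ has weight $\delta_i$, and every audit has weight $L$. The policy $\pi^e$ follows all prescriptions and always chooses $e$.

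**Step 4: what an action sees.** Let $g$ be a gadget for $X$. By Step 2 and repeated use of Lemma 1(d), all registers of $g$ and its offspring lie in $\mathrm{Rel}(X)\cup\{X\}$. Apart from the collider registers $o_j$, they lie in $\mathbf C_X\cup\{X\}$. Therefore:

> (∗) The only registers of $g$ and its offspring stored in inputs of $X$ are collider registers.

Consider a run that follows the prescriptions with constant choices, except that some actions outside $\mathrm{Rel}(X)$ may output independent uniform noise. Condition on the noise and on all draws other than the seeds of $g$ and its offspring. This fixes the registers of all other gadgets, because a gadget's registers are read only by itself and its offspring.

Reveal the remaining seeds one gadget at a time, in order of creation. At each step the bit $z$ or $\gamma_{i+1}$ read by the gadget is already determined. So its collider registers are uniform given everything revealed earlier. For an audit this follows from (5). For a layer it holds because $(u_1,\dots,u_m)\mapsto(o_1,\dots,o_m)$ is a bijection for fixed $u_0$. Hence:

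> (∗∗) Under this conditioning, the collider registers of $g$ and its offspring, together with the secret of $g$ if it has one, are jointly uniform.

**Step 5: unmasked actions follow their prescriptions.** Following the prescriptions passes every audit. The layer rewards are bounded, and there are finitely many deterministic policies. So once the $\delta_i$ are fixed, we can take $L$ so large that all optimal deterministic policies of both tasks pass all audits almost surely. By drawing its action at each state in advance, any optimal policy is a mixture of optimal deterministic ones. Thus every optimal policy $\pi$ passes all audits almost surely.

Consider the unmasked actions $X\ne D_0$ that have registers, in reverse topological order. Such an $X$ is relevant to some $D_i$. No chain action is relevant to $X$, since otherwise $X$ would be on a cycle. So the masked actions in $\mathrm{Rel}(X)$ have no choices. The unmasked actions in $\mathrm{Rel}(X)$ descend from $X$, so by induction they follow their prescriptions almost surely. We may assume that they do so at every state.

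Fix an audit for $X$. Take a value of $\mathrm{Fa}(X)$ that is possible under $\pi$ and has $\hat z\ne z$. Replace all actions outside $\mathrm{Rel}(X)$, including $X$, by uniform noise. This value remains possible. By Lemma 1(c), the conditional probability of passing the audit is unchanged.

If $m=0$, that probability is zero. If $m\ge1$, passing requires $a=h$. By (∗) and (∗∗), the secret $h$ is uniform given $\mathrm{Fa}(X)$, so the probability is $1/2$. Both cases contradict passing almost surely.

Therefore $\hat z=z$ almost surely. When $m\ge1$, the test then forces $a=u_m[z]$, as prescribed. Every register of $X$ is such a copy or such an answer, so the induction is complete.

**Step 6: the chain chooses $e$.** We may now restrict attention to policies that follow all prescriptions. For these, the audits contribute a constant, so this step does not depend on $L$.

The reachable states of $D_i$ do not depend on $e$ or on any choices. Nor do they depend on $\delta_j\in[0,1/4]$ for $j\ne i$. Indeed, every pair $(\beta_j,\gamma_j)$ occurs as a closed lottery outcome, and $D_i$ does not see lottery $j$.

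Set $\delta_k=1/4$ and proceed downward in $i$. Suppose that $D_{i+1},\dots,D_k$ always choose $e$. Fix a reachable open state $s$ of $D_i$. The value $J$ is affine in the probability of choosing $e$ at $s$. Its slope is a polynomial in $\delta_0,\dots,\delta_{i-1}$ and in the choice probabilities of $D_0,\dots,D_{i-1}$.

Evaluate this slope at $\delta_0=\dots=\delta_{i-1}=0$. The earlier chain actions then make no choices, and their layers have weight zero. The tests of later layers do not involve $\beta_i$ or $\gamma_i$. So the slope is
$$\delta_i\,P(s)\,\bigl(2P(\gamma_{i+1}=e\mid s)-1\bigr). \tag{6}$$

Apply (∗) and (∗∗) to layer $i$. The part of $s$ belonging to this layer and its offspring is uniform and independent of all draws other than their seeds.

- If $i=k$, the rest of $s$ is independent of $\gamma_{k+1}$. The conditional probability in (6) is $3/4$.
- If $i<k$, the rest of $s$ depends on lottery $i+1$ only through $\beta_{i+1}$. The conditional probability in (6) is an average of the two probabilities in (3) for $D_{i+1}$.

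In both cases (6) is positive.

There are finitely many states, and the choice probabilities range over a compact set. Hence there is $\eta_i>0$ such that the slope is positive whenever $\delta_0,\dots,\delta_{i-1}\le\eta_i$. This holds for both values of $e$, all reachable open $s$, and all choices of the earlier chain actions. If $i\ge1$, set $\delta_{i-1}=\min(1/4,\eta_i,\dots,\eta_k)$ and continue.

With these parameters, every optimal policy chooses $e$ almost surely at $D_k$, then at $D_{k-1}$, and so on. This proves (i).

For (ii), fix any outcome of the draws in which $D_0$ is open and all other lotteries are closed. It has positive probability in both tasks. The non-descendants of $D_0$ take the same values under $\pi^0$ and $\pi^1$, while the answers of $D_0$ differ. ∎

**Proof of Theorem 2.** Choose $D_0\in\mathbf A$ and $W\in\Delta\cap\mathrm{Rel}^+(\{D_0\})$ in $\mathcal G^*$. Apply Proposition 1 to $\mathcal G^*$, masking exactly the actions on cycles. We now replace the masks by rewards, in the same way in both tasks.

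Let $X$ be masked, and let $Y$ be its child from Definition 5. Consider an input $Z$ of $X$ that is not a parent of $Y$. Let $\Omega$ be its domain in Proposition 1, and let $H$ be a hidden common parent of $Z$ and $Y$. Add the following registers.

- The node $H$ draws and stores a uniform bijection $\kappa:\Omega\cup\{\bot\}\to\{0,\dots,|\Omega|\}$.
- The node $Z$ displays the *token* $\kappa(z)$, where $z$ is its old value.
- The action $X$ outputs a token, which $Y$ decodes using $\kappa^{-1}$.

The node $Y$ reads the other inputs directly, and so obtains a claimed old state of $X$. It stores the outcome of a new test. The test passes if no token decodes to $\bot$ and the mask permits the old value of $X$ at the claimed state.

Now drop the masks. Forwarding the displayed tokens and obeying the masks passes all new tests. As in Step 5, a large enough weight makes every optimal policy pass them almost surely.

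Generate the nodes in topological order, revealing entries of $\kappa$ only when they are consulted. No action sees $H$, and only $Z$ and $Y$ consult $\kappa$. So the displayed token is a fresh uniform draw. When $X$ acts, each other token decodes to $\bot$ with conditional probability $1/|\Omega|$. An optimal policy must therefore forward the displayed tokens and obey the masks, almost surely.

For such a policy, the displayed tokens can be drawn in advance, independently of the old draws. Fixing their values gives a policy of the masked task. Up to a constant, $J$ is the average of the values of these policies. Every policy of the masked task can be played by forwarding tokens and otherwise ignoring them. So at an optimum, each policy in the average is optimal in the masked task. Properties (i) and (ii) thus hold without masks, with $\pi^e$ extended to forward tokens.

Finally, regard the two tasks as tasks on $\mathcal G$. Let $\pi$ be optimal on $\mathcal G$ in $\mathcal T^e$. By repeated use of Lemma 2(a), every configuration possible under $\pi$ is possible under an optimal policy on $\mathcal G^*$, and hence under $\pi^e$. So $\pi$ agrees with $\pi^e$ almost surely and has the same law. The inputs of $D_0$ in $\mathcal G$ are non-descendants of $D_0$, so (ii) supplies the conflicting state. ∎

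**Proof of Corollary 1.** By Lemma 1(e), $\mathcal G^*$ is soluble, so Theorem 2 applies. By Lemma 1(d), $\mathrm{Rel}^+(\mathbf A)=\bigcup_{X\in\mathbf A}\mathrm{Rel}(X)$ in $\mathcal G^*$. Safety is therefore condition (1) in $\mathcal G^*$. Since a conflict precludes alignment, Theorems 1 and 2 give the equivalence. The last sentence follows from Lemma 1(e) and Example 1. ∎

**Proof of Theorem 3.** Sufficiency is Lemma 4 with one stage.

For necessity, choose $D_0\in\mathbf A$ and $W\in\Delta\cap\mathrm{Rel}^+(\{D_0\})$. Give every action $X$ a new root input $N_X$ with no other child. All connecting walks survive, so Proposition 1 applies with every action masked.

Now marginalize the new inputs. At an original state $s$, allow exactly the distributions
$$\sum_nP(N_X=n)\,\mu_n,$$
where each $\mu_n$ is supported on the values permitted at $(s,n)$. These sets are nonempty, compact and the same in both tasks. The masked and constrained policies induce the same laws on the original nodes. So every optimal constrained policy in task $e$ induces the law of $\pi^e$.

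Take the original state $s$ of $D_0$ supplied by (ii). It is reached in both tasks, and the original inputs of $D_0$ are independent of $N_{D_0}$. At $s$, the answer of $D_0$ is a fixed bit plus $\beta_0$. In task $e$ we have $P(\beta_0=e)>1/2$. The two rules at $s$ therefore differ. ∎

## B Detailed Related Work

The closest work is LZB, from which we take the formulation of source tasks and the question of alignment. Corollary 1 strictly enlarges their sufficient condition for soluble tasks and proves that it cannot be enlarged again. Lemma 1(d) is a form of their Lemma 1.

Koller and Milch (2003) characterize when one rule can affect a best response at another decision, and they solve games along the components of the relevance graph. Hammond et al. (2021, 2023) extend relevance to chance mechanisms. Those completeness results hold the other rules fixed at freely chosen values. Here all rules must be jointly optimal in each task, and Examples 1 and 2 show that this changes the answer in both directions.

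The removal of useless inputs goes back to Shachter (1998), Nielsen and Jensen (1999), and Lauritzen and Nilsson (2001). Lemma 3 is related to the common information approach of Nayyar et al. (2013) and to the submodel decompositions of Lee et al. (2021).

Our necessity proof borrows two devices from work on the value of information. The parity construction in the layers appears in Lee and Bareinboim (2020) and Everitt et al. (2021). The use of a secret table to force a later action to copy a bit, applied recursively, is due to van Merwijk et al. (2022). Those papers ask whether an observation can raise the optimal value. We need a change of mechanism to alter a specified rule at a shared state, also in the presence of cycles. The chain of rare choices and the independence argument of Steps 4 and 6 serve this purpose.

Transportability theory identifies causal effects across environments (Bareinboim and Pearl, 2016). Park and Lee (2026) use it to bound rewards and prune actions in causal bandits. Their transferred objects are effects and bounds, whereas ours are the optimal rules of a sequential task.

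## C Limitations

We assume a known diagram, finite domains, additive rewards and exact optimization in the source tasks. Necessity is a worst-case statement over models, and our counterexamples can have large domains.

We do not characterize alignment for unconstrained policies when an unmonitored action lies on a relevance cycle. Theorem 1 remains valid there, but its converse can fail. Let a root $W$ be the only input of $X_1$ and $X_2$, let $X_3$ have no inputs, and let the single reward have parents $X_1,X_2,X_3$. Then $W$ is unsafe for $X_3$. Yet an optimal source policy plays a best triple of actions at every reachable value of $W$. Copying its rules from one such value to the unreachable ones gives an optimal target policy, so alignment always holds.

A complete criterion for the remaining case would also decide *materiality*: whether deleting a given link $Z\to D$ lowers the optimal value in some model. To see this, replace the link by $Z\to X\to D$ for a new action $X$, and let $\Delta$ contain all chance variables. If the link is never material, every rule at $X$ extends to an optimum, so alignment on $\{X\}$ holds.

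If the link is material in some model, use that model as the target and give $X$ the domain of $Z$. Make all source kernels uniform, so that every source policy is optimal. The policy with $X$ constant and all other actions uniform reaches every value of $Z$, and its rule at $X$ cannot be kept in the target. For insoluble diagrams, the published criteria for materiality are partial (Lee and Bareinboim, 2020; Carey et al., 2024).
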